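# Tight Bounds on Re-computing Security Strategies of Matrix Games with Growing Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how rarely a player in a zero-sum matrix game can change its strategy while new actions keep appearing. The player starts with $n\ge2$ actions, the opponent adds $m$ actions, and the strategy must always guarantee the current value up to $\varepsilon$. Payoffs lie in $[-1,1]$, $\varepsilon$ is below an absolute constant, and the initial game is a worst-case game with at most $n+m$ columns. We determine the minimax expected number of re-computations, over all randomized policies, up to absolute constant factors. Let $D=n$ if $n\varepsilon^2\le1$, and $D=\varepsilon^{-2}\ln(en\varepsilon^2)$ otherwise. The answer is $\min\{m,D/\varepsilon\}$ for arbitrary arrival order and $D\min\{\ln(1+m/D),1/\varepsilon\}$ for random order. Thus the re-computation rate that Li and Langbort derived for exact strategies cannot be beaten in the worst case by more than a constant factor, even with tolerance $\varepsilon\le n^{-1/2}$, as long as $m\le ne^{1/\varepsilon}$. We also settle the case in which both players add $m$ actions in independent random orders. For $m\ge\max\{n,\varepsilon^{-3}\}$, the answer there is $\varepsilon^{-2}\ln^2m$.

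## 1 Introduction

A defender seldom knows all of an attacker's options in advance. Each newly discovered attack may make the deployed strategy unsafe, and replacing that strategy is costly. The defender would like to stay protected with as few replacements as possible.

Li and Langbort [1] modeled this situation as a matrix game in which player 1 has $n$ actions and player 2's action set grows. They assumed non-degeneracy and that all candidate active sets are equally likely to be optimal. They showed that adding an action to $t$ existing ones then changes the security strategy with probability about $n/(n+t)$. Over $m$ arrivals this gives order $n\ln(1+m/n)$ re-computations. The same factor $n/(n+t)$ is the saving in their analysis of the iterative shadow vertex method. This paper determines how far that count can be reduced if player 1 may lose $\varepsilon$ and may use any policy. We count re-computations, not the work inside them.

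Approximate updating was studied by Bopardikar and Langbort [2], who added a re-computation test to multiplicative weights. Bhattacharya, Kiss and Saranurak [3] maintain solutions of covering LPs with recourse cubic in $1/\varepsilon$. In our model, running multiplicative weights once per value level gives $O(\varepsilon^{-3}\ln n)$ re-computations in the same way. These are upper bounds, and they leave open whether one must pay again at every level.

Klein and Young [4] proved lower bounds of order $\varepsilon^{-2}\ln n$ on the iterations of Dantzig–Wolfe type methods. Their bounds concern a single fixed problem, so they do not capture a falling value or the order of arrival.

We give matching upper and lower bounds in three models. The payoffs, tolerance and initial game are as in the abstract, and $D'$ denotes $D$ with $n$ replaced by $n+m$.

| New actions | Minimax number of re-computations |
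|---|---|
| player 2, arbitrary order | $\Theta(\min\{m,D/\varepsilon\})$ |
| player 2, random order | $\Theta(D\min\{\ln(1+m/D),1/\varepsilon\})$ |
| both players, random order | $\Theta(D'\ln(1+m/D'))$ |

The two random-order lower bounds hold even for i.i.d. actions from a known distribution. That distribution is chosen in the worst case and need not satisfy the assumptions of [1]. Growth on both sides was proposed as future work in [1].

The main step is a family of games in which player 1 spreads a fixed budget over order $D$ targets. Near-optimality leaves little slack at most targets. A slightly stronger attack on one of them defeats the strategy, yet lowers the value by only $O(\varepsilon/D)$, so it can be repeated many times.

The upper bounds build on known tools: the center of gravity and entropy methods [5], backwards analysis [6], stable compression by conservative online learners [7], and randomized fictitious play [8]. Dong and Yoshida [9] also use insensitivity to deletions to obtain few changes under random order.

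Section 2 gives the model and Section 3 the hard games. Sections 4, 5 and 6 treat the three rows of the table, and Section 7 concludes.

## 2 Approximate Security Strategies with Growing Action Sets

Let $\Delta_n$ be the probability simplex in $\mathbb R^n$, $\mathbf 1$ the all-ones vector, and $e_i$ the $i$th unit vector. The average of the entries of a vector $z$ is $\bar z$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Throughout, $n\ge2$, $m\ge1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant.

Player 1 chooses a row of a matrix $G$ with entries in $[-1,1]$ and maximizes. Put
$$\phi_G(x)=\min_j(G^Tx)_j,\qquad V(G)=\max_x\phi_G(x).$$
A mixed strategy $x$ is *$\varepsilon$-secure* if $\phi_G(x)\ge V(G)-\varepsilon$.

The initial game $G_0$ has $n$ rows and between $1$ and $n+m$ columns. It grows into $G_1,\dots,G_m$, and we write $\phi_t,V_t$ for $\phi_{G_t},V(G_t)$. A *policy* knows $n,m,\varepsilon$ and may randomize. After seeing $G_t$, it must output an $\varepsilon$-secure strategy $x_t$. A *re-computation* is a time $t\ge1$ with $x_t\ne x_{t-1}$, where $x_{t-1}$ gives weight zero to any new row.

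An instance fixes the initial game and all new actions in advance. We minimize the worst-case expected number of re-computations over policies, and denote the result as follows.

- $R_{\rm arb}$: $m$ new columns arrive one at a time in an arbitrary order.
- $R_{\rm ran}$: they arrive in a uniformly random order.
- $R_{\rm two}$: $m$ new rows and $m$ new columns arrive in independent uniformly random orders, one of each per step.

A lower bound for a random instance with i.i.d. actions implies the same bound for random order, by conditioning on the unordered lists of actions.

For real $n>0$, define
$$D(n,\varepsilon)=\begin{cases}n,&n\varepsilon^2\le1,\\ \varepsilon^{-2}\ln(en\varepsilon^2),&n\varepsilon^2>1,\end{cases}\qquad D=D(n,\varepsilon),\quad D'=D(n+m,\varepsilon).$$
This function is increasing and concave in $n$. For $a\ge1$,
$$\min\{n,\varepsilon^{-2}\}\le D\le n,\qquad D(an,\varepsilon)\le aD,\qquad D(n,\varepsilon/2)\le4D.\tag{1}$$
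We also use that $d\ln(1+m/d)$ increases with $d$, and that
$$\sum_{t=1}^m\min\{1,d/t\}\le\sum_{t=1}^m\frac{2d}{d+t}\le2d\ln(1+m/d).\tag{2}$$

Two published results are needed.

**Fact 1** (Prékopa's theorem and [10, Lemmas 5.4, 5.5]). *Marginals of log-concave densities are log-concave. If a real random variable $X$ has a log-concave density $p$, then $P(X\le EX)\ge1/e$ and $\sup p\le(\operatorname{Var}X)^{-1/2}$.*

**Fact 2** ([11]; for ordinary convex hulls, [12, Theorem 1.6 and Remark 1.7] applied to random signs). *There is an absolute $c_0\in(0,1)$ with the following property. If $1\le q\le c_0n$, then with probability at least $1/2$ the convex hull of $n$ independent uniform points of $\{-1,1\}^q$ contains every $z$ with $\|z\|_\infty\le c_0$ and $\|z\|_2^2\le c_0^2\ln(en/q)$.*

## 3 Games That Force Re-computation

Fix $\rho=c_0/4$ and $\gamma=10\varepsilon$. We take $\varepsilon_0$ small enough that $500\gamma\le\rho$.

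### 3.1 Player 1's actions

Each action of player 1 will be a vector of protection levels for $q$ targets, with total zero.

**Definition 3.** A matrix $Z\in[-\frac12,\frac12]^{q\times n}$ is *rich* if $\mathbf 1^TZ=0$ and $Z\Delta_n$ contains every $z$ with
$$\mathbf 1^Tz=0,\qquad\|z\|_\infty\le\rho,\qquad\|z\|_2\le6\gamma\sqrt q.$$
A *centered sign vector* is $(\xi-\bar\xi\mathbf 1)/4$, where $\xi$ is uniform in $\{-1,1\}^q$.

**Lemma 4.** *There is an absolute $c_1\in(0,1)$ such that, if $2\le q\le c_1D(n,\varepsilon)$, then $n$ independent centered sign vectors form a rich matrix with probability at least $1/2$. For $q=2$, a rich matrix exists for every $n\ge2$.*

*Proof.* Take $c_1=c_0^2/115200$, so that $q\le c_0n$. We claim that $q\varepsilon^2\le2c_1\ln(en/q)$. If $n\varepsilon^2\le1$, this follows from $q\varepsilon^2\le c_1$. Otherwise put $y=en\varepsilon^2$. Then $q\varepsilon^2\le c_1\ln y$ and $en/q\ge y/\ln y\ge\sqrt y$, which proves the claim.

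For $z$ as in Definition 3, we get $\|4z\|_\infty\le c_0$ and $\|4z\|_2^2\le57600\,q\varepsilon^2\le c_0^2\ln(en/q)$. On the event in Fact 2, $4z$ is therefore a convex combination of the sign vectors. The linear map $\xi\mapsto(\xi-\bar\xi\mathbf 1)/4$ sends $4z$ to $z$.

For $q=2$, use the columns $\pm(\frac12,-\frac12)^T$, repeated as needed. ∎

### 3.2 Player 2's actions

Let $q=\max\{2,\lfloor c_1D\rfloor\}$, so that $c_1D/2\le q\le D$. Fix a rich $Z$, and let $L=\lfloor\rho/\gamma\rfloor\ge500$. For a target $1\le i\le q$ and a strength $0\le j\le L$, action $(i,j)$ has the payoff column
$$Z^Te_i-\gamma j\mathbf 1\in[-1,1]^n.$$
The initial game consists of the $q$ actions $(i,0)$. At any time, the *profile* $M$ records the largest strength $M_i$ available at each target $i$.

**Lemma 5.** *Suppose $\|M-\bar M\mathbf 1\|_2\le5\sqrt q$ and $x$ is $\varepsilon$-secure. There is a set $I$ of at least $3q/4$ targets such that, for $i\in I$ with $M_i<L$, the strategy $x$ is not $\varepsilon$-secure after $(i,M_i+1)$ is added.*

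*Proof.* Since the entries of $Zx$ sum to zero,
$$\phi(x)=\min_i\{(Zx)_i-\gamma M_i\}\le-\gamma\bar M.$$
If $\|M-\bar M\mathbf 1\|_2\le6\sqrt q$, richness gives a strategy with $Zx=\gamma(M-\bar M\mathbf 1)$, so $V=-\gamma\bar M$. Raising one entry of $M$ by one changes this norm by at most one. The formula therefore holds both before and after the addition, and the new value is $V'=V-\gamma/q\ge V-5\varepsilon$.

For an $\varepsilon$-secure $x$, the slacks
$$a_i=(Zx)_i-\gamma M_i-(V-\varepsilon)$$
are nonnegative and sum to $q\varepsilon$. Hence $I=\{i:a_i<4\varepsilon\}$ has at least $3q/4$ elements. For $i\in I$, the payoff of $x$ against $(i,M_i+1)$ is less than $V+3\varepsilon-\gamma\le V'-2\varepsilon$. ∎

Random strengths keep the profile flat enough for Lemma 5. Call an integer random variable $J\ge0$ *geometric* if $P(J\ge j)=2^{-j}$.

**Lemma 6.** *Start from $M=0$ and add $t\ge0$ independent actions, each with a uniform target and an independent geometric strength. Put $r=\lfloor\log_2(1+t/q)\rfloor$. With probability at least $1/2$,*
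$$\|M-r\mathbf 1\|_2^2\le25q.\tag{3}$$
*The same holds if the strengths are truncated at some $L\ge r$.*

*Proof.* For $s\ge1$, a union bound gives $P(M_i\ge r+s)\le(t/q)2^{-r-s}\le2^{1-s}$. For $1\le s\le r$ we have $t/q\ge2^{r-1}$, so
$$P(M_i\le r-s)\le\exp\big(-(t/q)2^{s-1-r}\big)\le\exp(-2^{s-2})\le2^{1-s}.$$
Thus $E(M_i-r)^2\le\sum_{s\ge1}(2s-1)2^{2-s}=12$, and Markov's inequality gives (3). Truncation at $L\ge r$ cannot increase $|M_i-r|$. ∎

## 4 New Actions in Arbitrary Order

### 4.1 Choosing a central strategy

For the upper bound, player 1 should choose a strategy that can be defeated only by removing a substantial part of the remaining candidates.

**Lemma 7.** *Suppose $n\varepsilon^2>1$. One can assign a point $\operatorname{cen}(K)\in K$ to every nonempty compact convex $K\subseteq\Delta_n$ so that the following holds. If $K_0\supseteq\dots\supseteq K_r$ are such sets, and for each $j<r$ some $g_j\in[-1,1]^n$ satisfies*
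$$g_j^Tx\ge g_j^T\operatorname{cen}(K_j)+\varepsilon/2\quad\text{for all }x\in K_{j+1},$$
*then $r\le CD$.*

The point of maximum entropy gives $r\le8\varepsilon^{-2}\ln n$ by Pinsker's inequality, which suffices for $n\ge\varepsilon^{-3}$. To cover the remaining range, we combine entropy with a Gaussian integral modeled on the Wills functional [13].

*Proof.* Put $k=(34/\varepsilon)^2$. Let $h(s)=s(1-\ln s)$ on $[0,1]$ and $h(s)=1$ for $s\ge1$. This function is nonnegative and concave, so
$$F(x,u)=\tfrac12\|kx-u\|_2^2-\sum_ih(kx_i)$$
is jointly convex on $\Delta_n\times\mathbb R^n$. Its second derivative in $x_i$ is $k^2+k/x_i$ when $kx_i<1$, and $k^2\ge k/x_i$ when $kx_i>1$. Hence $F(x,u)-k\sum_ix_i\ln x_i$ is convex in $x$. By Pinsker's inequality, $F(\cdot,u)$ is $k$-strongly convex for $\|\cdot\|_1$. Its minimum $W(u)$ over $K$ and its minimizer $x(u)$ therefore satisfy
$$F(x,u)\ge W(u)+\tfrac k2\|x-x(u)\|_1^2\qquad(x\in K).\tag{4}$$
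Define $\Psi(K)=(2\pi)^{-n/2}\int e^{-W(u)}du$. Let $U$ have density proportional to $e^{-W}$, and set $\operatorname{cen}(K)=Ex(U)$.

First, we bound the range of $\Psi$. Fixing any $x\in K$ gives $W(u)\le\frac12\|kx-u\|_2^2$, so $\Psi(K)\ge1$. Put $\tau=1+\max\{0,\ln(n/k)\}$. Jensen's inequality gives $\sum_ih(kx_i)\le nh(k/n)\le k\tau$. Since $\sum_ikx_i=k$,
$$\tfrac12\|kx-u\|_2^2\ge\sum_ib(u_i)-k\tau,\qquad b(s)=\min_{y\ge0}\{\tfrac12(y-s)^2+\tau y\}.$$
Here $b(s)=s^2/2$ for $s\le\tau$, and $b(s)=\tau s-\tau^2/2$ otherwise. So $(2\pi)^{-1/2}\int e^{-b}\le1+e^{-\tau^2/2}\le1+k/n$. It follows that
$$0\le\ln\Psi(K)\le3k\tau\le CD.\tag{5}$$

Next, fix $g\in[-1,1]^n$ and write $Y(u)=g^Tx(u)$ and $\mu=EY(U)$. We show that
$$P\big(Y(U)\le\mu+15/\sqrt k\big)\ge1/5.\tag{6}$$
The function
$$H(u,s)=\min_{x\in K}\Big\{F(x,u)+\tfrac k{100}(g^Tx-s)^2\Big\}$$
is jointly convex, and
$$W(u)+\tfrac k{102}(s-Y(u))^2\le H(u,s)\le W(u)+\tfrac k{100}(s-Y(u))^2.\tag{7}$$
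The right inequality follows by taking $x=x(u)$. The left one follows from (4) by minimizing $\frac k2a^2+\frac k{100}(a+Y(u)-s)^2$ over $a$.

Let $p$ be the $s$-marginal of the density proportional to $e^{-H}$. It is log-concave by Fact 1. Let $p'$ be the density of $Y(U)+\sqrt{50/k}\,N$, where $N$ is an independent standard normal variable. This is the marginal obtained when $H$ is replaced by the right side of (7). By (7), the two normalizing constants differ by a factor of at most $\sqrt{1.02}$, and so $p'\le1.01p$.

Consequently $\int(p'-p)^2/p\le0.01$. By Cauchy–Schwarz, the mean $\mu$ of $p'$ differs from the mean of $p$ by at most $0.1$ standard deviations of $p$. Fact 1 now gives $\int_{-\infty}^\mu p\ge1/e-0.1$. Therefore
$$\int_{-\infty}^\mu p'\ge1-1.01(1.1-1/e)>1/4.$$
Since $P(N<-2)<0.03$ and $2\sqrt{50}<15$, (6) follows.

Finally, suppose $g^Tx\ge\mu+\varepsilon/2=\mu+17/\sqrt k$ on $K'\subseteq K$. For $u$ in the event of (6), every $x\in K'$ has $\|x-x(u)\|_1\ge2/\sqrt k$. By (4), replacing $K$ by $K'$ raises $W(u)$ by at least $2$ there, and it lowers $W$ nowhere. Hence
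$$\Psi(K')\le\big(1-\tfrac15(1-e^{-2})\big)\Psi(K)\le\tfrac56\Psi(K).$$
Together with (5), this bounds $r$. ∎

### 4.2 The number of re-computations

**Algorithm 8 (Central updating).** At time $t$:

1. If $t\ge1$ and $x_{t-1}$ is $\varepsilon$-secure for $G_t$, keep it.
2. Otherwise, if $n\varepsilon^2\le1$, output the mean of the density on $\Delta_n$ proportional to $\exp(n\phi_t(x)/\varepsilon)$.
3. Otherwise, let $\ell_t$ be $V_t$ rounded down to a multiple of $\varepsilon/2$. Output $\operatorname{cen}(K_t)$, where $K_t=\{x\in\Delta_n:\phi_t(x)\ge\ell_t\}$.

**Theorem 9.** *In the model of Section 2, $R_{\rm arb}\asymp\min\{m,D/\varepsilon\}$. The upper bound is attained by the deterministic Algorithm 8.*

*Proof.* For the lower bound, use the game of Section 3.2. In round $j=1,\dots,L$, reveal the $q$ actions $(i,j)$ in a fresh uniformly random order. Stop after $m$ actions, or repeat an old action if $m>qL$.

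The entries of the profile differ by at most one, so Lemma 5 always applies. While at most $q/2$ actions of the current round have appeared, at least $q/4$ targets of $I$ remain. The next action then forces a re-computation with probability at least $1/4$. At least half of the first $\min\{m,qL\}$ steps are of this kind. Every policy thus makes at least $\min\{m,qL\}/8$ re-computations in expectation, and $qL\asymp D/\varepsilon$.

For the upper bound, $m$ is trivial. Suppose first that $n\varepsilon^2>1$. The output lies in $K_t$, so it is $\varepsilon$-secure. Let $s<t$ be consecutive executions of step 3 with $\ell_s=\ell_t$. Then $K_t\subseteq K_s$. Some column $g$ of $G_t$ has $g^Tx_s<V_t-\varepsilon<\ell_t-\varepsilon/2$, while $g^Tx\ge\ell_t$ on $K_t$. By Lemma 7, each level has $O(D)$ executions. Since $V_t$ is nonincreasing in $[-1,1]$, there are $O(1/\varepsilon)$ levels.

Now suppose $n\varepsilon^2\le1$, and put $\beta=n/\varepsilon$. Give the convex set $\{(x,v):x\in\Delta_n,\ v\le\phi_t(x)\}$ the log-concave weight $e^{\beta v}$, and let $w_t$ be its total mass. If step 2 is executed at time $s$, then $x_s=Ex$ under the normalized weight of time $s$.

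We bound $Ev$ as in [14]. Let $A(a)$ be the $(n-1)$-dimensional volume of $\{x:\phi_s(x)\ge V_s-a\}$. Shrinking this set toward a maximizer shows that $A(a)/a^{n-1}$ is nonincreasing. The density of $V_s-v$ is proportional to $A(a)e^{-\beta a}$. It is thus a nonincreasing reweighting of a Gamma density with mean $n/\beta=\varepsilon$. By concavity, $\phi_s(x_s)\ge Ev\ge V_s-\varepsilon$, so $x_s$ is $\varepsilon$-secure.

At the next re-computation $t$, some column $g$ has $g^Tx_s<V_t-\varepsilon\le Ev$. The log-concave variable $g^Tx-v$ has negative mean, so Fact 1 gives $w_t\le(1-1/e)w_s$. Since $|\phi_t|\le1$, we have $w_m\ge e^{-2\beta}w_0$. There are therefore at most $5n/\varepsilon$ re-computations. ∎

For $n\ge\varepsilon^{-3}$ and $m\ge\varepsilon^{-3}\ln n$, Theorem 9 gives $R_{\rm arb}\asymp\varepsilon^{-3}\ln n$. The cubic cost of restarting at every value level is unavoidable, even for randomized policies.

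## 5 New Actions in Random Order

Under random order, we use a rule that depends only on the set of columns and is unaffected by deleting most of them. Draw $\theta$ uniformly from $[0,\varepsilon/2)$ once, and keep it for all times.

**Algorithm 10 (Order-independent updating).** Given a matrix $G$ with $n$ rows:

1. If $n\varepsilon^2\le1$, output the lexicographically largest exact security strategy and stop.
2. Let $\ell$ be the largest point of $\theta+(\varepsilon/2)\mathbb Z$ not exceeding $V(G)$. Set $K=\Delta_n$.
3. If every column $g$ has $g^T\operatorname{cen}(K)\ge\ell-\varepsilon/2$, output $\operatorname{cen}(K)$ and stop.
4. Select the lexicographically first violating column $g$. Replace $K$ by $K\cap\{x:g^Tx\ge\ell\}$ and return to step 3.

**Lemma 11.** *Algorithm 10 outputs an $\varepsilon$-secure strategy. If $G$ has at least two columns, the expected number of columns whose individual deletion changes the output is at most $CD$.*

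*Proof.* Suppose $n\varepsilon^2\le1$, and let $x^*$ be the output. For each column $g$, consider the pairs $(v,x)\in\mathbb R\times\Delta_n$ that satisfy $v\le g^Tx$ and are lexicographically larger than $(V(G),x^*)$. These convex sets lie in an $n$-dimensional space and have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. Deleting any other column leaves the output unchanged.

Suppose $n\varepsilon^2>1$. The set $K$ always contains an exact security strategy, so by Lemma 7 at most $CD$ columns are selected. The output guarantees $\ell-\varepsilon/2\ge V(G)-\varepsilon$. Deleting an unselected column leaves the whole run unchanged, unless it changes $\ell$.

Let $y$ be a security strategy of player 2. Moving the weight $y_j$ to another column shows that deleting column $j$ raises the value by at most $2y_j$. This deletion therefore changes $\ell$ with probability at most $4y_j/\varepsilon$. These probabilities sum to at most $4/\varepsilon\le4D$. ∎

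**Theorem 12.** *In the model of Section 2,*
$$R_{\rm ran}\asymp D\min\{\ln(1+m/D),\,1/\varepsilon\}.$$
*The lower bound holds for a fixed initial game and i.i.d. new columns from a known distribution.*

*Proof.* Run Algorithm 10 on each $G_t$. Given the unordered list of the first $t$ new columns, the last arrival is uniform in that list. By Lemma 11,
$$P(x_t\ne x_{t-1})\le\min\{1,CD/t\}.\tag{8}$$
By (2), the total is $O(D\ln(1+m/D))$. Algorithm 8 gives $O(D/\varepsilon)$, and the policy uses whichever bound is smaller.

For the lower bound, use the game of Section 3.2. Each new action has a uniform target and an independent geometric strength truncated at $L$. Let $m'=\min\{m,q(2^{L-10}-1)\}$ and fix $0\le t<m'$. The number $r$ of Lemma 6 then satisfies $r+11\le L$.

With probability at least $1/2$, (3) holds. In that case Lemma 5 applies, and at most $q/4$ targets have $M_i>r+10$. So at least $q/2$ targets $i\in I$ have $M_i\le r+10$. For each of them, the next action is $(i,M_i+1)$ with probability at least $2^{-r-12}/q$. Hence, for every policy,
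$$P(x_{t+1}\ne x_t)\ge2^{-r-14}\ge2^{-14}\frac q{q+t}.$$
The sum over $t<m'$ is at least
$$2^{-14}q\min\{\ln(1+m/q),\,(L-10)\ln2\}.$$
Since $q\asymp D$ and $L-10\asymp1/\varepsilon$, the proof is complete. ∎

If $\varepsilon\le n^{-1/2}$ and $m\le ne^{1/\varepsilon}$, Theorem 12 gives $R_{\rm ran}\asymp n\ln(1+m/n)$, which is the count implied by [1]. Outside this range, tolerance helps in two ways. It replaces $n$ by $D$, and it caps the logarithm at $1/\varepsilon$.

## 6 Growing Action Sets on Both Sides

When player 1 also gains actions, the value can rise again. We show that this removes the cap, but costs nothing else beyond replacing $D$ by $D'$.

**Lemma 13.** $R_{\rm two}\le CD'\ln(1+m/D')$.

*Proof.* If $n+m\le\varepsilon^{-2}$, then $D'\ge m$ and the trivial bound $m$ suffices. Two cases remain.

*Case 1: $\varepsilon^{-2}<n+m\le\varepsilon^{-3}$.* Player 1 admits its new rows in batches. Define checkpoints by $s_0=0$ and $s_{j+1}=s_j+1+\lfloor\varepsilon^2s_j\rfloor$. Each step multiplies $s_j+\varepsilon^{-2}$ by at least $1+\varepsilon^2/2$. So the number of checkpoints in $[1,m]$ is $O(\varepsilon^{-2}\ln(1+m\varepsilon^2))$. The last checkpoint $s(t)\le t$ satisfies $t-s(t)\le\varepsilon^2t$.

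Let $\hat G_t$ be $G_t$ without the rows that arrived after $s(t)$. Call $t$ *bad* if $V_t-V(\hat G_t)>\varepsilon/2$. At bad times, play an exact security strategy of $G_t$. At other times, run Algorithm 10 on $\hat G_t$ with tolerance $\varepsilon/2$.

Condition on the unordered rows and columns of $G_t$, and fix an exact security strategy. Its expected weight on the omitted rows is at most $\varepsilon^2$. Moving that weight to an initial row shows that $E[V_t-V(\hat G_t)]\le2\varepsilon^2$. Thus $t$ is bad with probability at most $4\varepsilon$. Each bad time accounts for at most two re-computations, for an expected total of at most $8\varepsilon m\le8\min\{m,\varepsilon^{-2}\}$.

If $t$ is not a checkpoint, then $\hat G_{t-1}$ and $\hat G_t$ have the same rows, and these rows are independent of the column order. By (8) and (1), the two outputs of Algorithm 10 differ with probability at most $\min\{1,CD'/t\}$. Since $D'\ge\varepsilon^{-2}$, all three contributions are $O(D'\ln(1+m/D'))$.

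*Case 2: $n+m>\varepsilon^{-3}$.* We run randomized fictitious play [8] with the same random numbers at all times. Put
$$N=n+2m,\qquad T=\lceil32\varepsilon^{-2}\ln N\rceil\le CD',\qquad\eta=\sqrt{2\ln N/T}.$$
Attach $T$ independent standard Gumbel variables to each action: $\xi_{a,i}$ for row $i$ and $\xi'_{a,j}$ for column $j$. In the game $G=G_t$, select for $a=1,\dots,T$
$$i_a=\arg\max_i\Big\{\xi_{a,i}+\eta\sum_{b<a}G_{i,j_b}\Big\},\qquad j_a=\arg\max_j\Big\{\xi'_{a,j}-\eta\sum_{b<a}G_{i_b,j}\Big\}.$$
The candidate strategy is the empirical distribution of $i_1,\dots,i_T$.

Both players sample from exponential weights over at most $N$ actions. The regret of each player's weight vectors is at most $\ln N/\eta+\eta T/2=\sqrt{2T\ln N}$ [15, Theorem 2.2]. By the Hoeffding–Azuma inequality, sampling adds at most the same amount, except with probability $1/N$. Adding the two regrets shows that the empirical distributions have duality gap at most $4\sqrt{2\ln N/T}\le\varepsilon$, except with probability $2/N$.

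Play the candidate if it is $\varepsilon$-secure, and an exact security strategy otherwise. The exceptions contribute $O(1)$ expected re-computations. If neither of the two latest actions is selected in the run on $G_t$, the run on $G_{t-1}$ is identical. Conditioning on the unordered actions and their Gumbel variables shows that the candidate changes with probability at most $2T/t$. Now apply (2). ∎

**Theorem 14.** *In the model of Section 2, $R_{\rm two}\asymp D'\ln(1+m/D')$. The lower bound holds when the new actions of each player are i.i.d. from known distributions.*

*Proof.* By Lemma 13, only the lower bound remains. Put $d=\min\{m,D'\}$, so that $d\ge\min\{m,\varepsilon^{-2}\}$.

We may assume that $d$ exceeds a large absolute constant. Otherwise, for small enough $\varepsilon_0$, $m$ is bounded. Theorem 12 then gives the required constant lower bound, with all new rows taken as copies of an initial row.

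Set
$$q=\lfloor c_1d/32\rfloor,\qquad t_0=\lceil\sqrt{md}/2\rceil\ge q,\qquad n_0=n+\lceil t_0/4\rceil.$$
We check that $q\le c_1D(n_0,\varepsilon)$. If $n\ge m$, then $D(n_0,\varepsilon)\ge D'/2$ by (1). If $n<m$, put $\nu=\sqrt{m\min\{m,\varepsilon^{-2}\}}$. Then $n_0\ge\nu/8$ and $D(\nu,\varepsilon)\ge D(m,\varepsilon)/2\ge D'/4$. So $D(n_0,\varepsilon)\ge D'/32$ in both cases.

*The game.* Let $\psi(s)$ be $\gamma s$ clipped to $[-\rho/2,\rho/2]$. It is odd, nondecreasing and $\gamma$-Lipschitz, and it equals $\gamma s$ for $|s|\le250$. Player 2 has attacks $(i,j)$ with $1\le i\le q$ and $j\ge0$, and two further actions $f_\pm$. Player 1 has *base* rows, indexed by centered sign vectors $\zeta$, and *shift* rows, indexed by integer levels $b$. The payoffs are as follows.

| | $(i,j)$ | $f_+$ | $f_-$ |
|---|---|---|---|
| base row $\zeta$ | $\zeta_i$ | $1$ | $-1$ |
| shift row $b$ | $\psi(b-j)$ | $-1$ | $1$ |

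The initial game has $n$ independent base rows and the $q+2\le m$ columns $(i,0)$ and $f_\pm$. A new column has a uniform target and an independent geometric strength. A new row is a fresh base row with probability $1/2$. Otherwise it is a shift row of level $J-\lfloor\log_2q\rfloor$, with $J$ geometric. Mixing $f_+$ and $f_-$ equally shows that the value is never positive.

*A good event.* Fix $t_0\le t<m$, take $r$ from Lemma 6, and put $b=r+24$. Let $\mathcal A$ be the event that, at time $t$,

1. the highest shift level is exactly $b$;
2. some $n_0$ base rows form a rich matrix;
3. the profile satisfies (3).

A new row is a shift row of level at least $b$ with probability $p=2^{-b-\lfloor\log_2q\rfloor-1}$. Since $t\ge q$, we have $2^{-26}\le tp\le2^{-23}$. Condition 1 thus has probability at least $(tp/2)(1-tp)\ge2^{-28}$. By Chebyshev's inequality, fewer than $t/4$ base rows arrive with probability at most $4/t$. Given the row types and shift levels, the base rows are independent, so Lemma 4 applies to the first $n_0$ of them. The columns are independent of the rows, and Lemma 6 gives
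$$P(\mathcal A)\ge\tfrac14(2^{-28}-4/t)\ge c.$$

*The value.* Assume conditions 1 and 2. We show that the value is zero for every profile $M'$ with $\|M'-r\mathbf 1\|_2^2\le36q$.

Put $w_i=\psi(M'_i-b)$ and $z=w-\bar w\mathbf 1$. Then $\|z\|_\infty\le\rho$ and
$$\|z\|_2\le\|w-\psi(r-b)\mathbf 1\|_2\le6\gamma\sqrt q,$$
so $z$ is a mixture of base rows. At least $3q/4$ targets have $M'_i\le r+12$, and hence $w_i\le-12\gamma$. The other entries of $w$ sum to at most $\gamma\|M'-r\mathbf 1\|_1\le6\gamma q$. Thus $\bar w<0$.

Give weight $1/2$ to this mixture and weight $1/2$ to shift row $b$. The payoff against $f_\pm$ is zero. Against $(i,j)$ with $j\le M_i'$, it is at least $(z_i-w_i)/2=-\bar w/2>0$. So the value is zero.

*The next attack.* On $\mathcal A$ we therefore have $V_t=0$, and $x_t$ earns at least $-\varepsilon$ against every column. Let $\lambda$ be its total weight on shift rows. Let $u\in\mathbb R^q$ be the sum of the base rows $\zeta$ weighted by $x_t$, so that $\mathbf 1^Tu=0$.

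Column $f_-$ gives $\lambda\ge(1-\varepsilon)/2\ge1/4$. Column $(i,M_i)$ gives $u_i\ge-\varepsilon-\gamma|b-M_i|$. By (3), the negative entries of $u$ have total magnitude at most $q\varepsilon+29\gamma q\le30\gamma q$. The positive entries have the same total, so at least $q/2$ targets satisfy $u_i\le60\gamma$.

For such a target, the payoff of $x_t$ against $(i,b+250)$ is at most
$$60\gamma-250\gamma\lambda<-\varepsilon.$$
Adding this attack leaves $\|M'-r\mathbf 1\|_2^2\le25q+274^2\le36q$, because $q$ is large. The value therefore remains zero, whichever row arrives with it, and player 1 must re-compute. The next column is one of these attacks with probability at least $2^{-b-252}\ge cq/t$.

Summing over $t_0\le t<m$, every policy makes at least
$$cq\ln(m/t_0)\ge cd\,\big(1+\ln(m/d)\big)\ge cD'\ln(1+m/D')$$
re-computations in expectation. ∎

For $m\ge\max\{n,\varepsilon^{-3}\}$, Theorem 14 gives $R_{\rm two}\asymp\varepsilon^{-2}\ln^2m$. With $n$ and $\varepsilon$ fixed, the number of re-computations stays bounded when only player 2 adds actions, and grows as $\ln^2m$ when both players do.

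## 7 Conclusion and Future Work

This paper determined, up to absolute constants, how often an $\varepsilon$-secure strategy must change in three models of growing action sets, for bounded payoffs and small $\varepsilon$. The count $n\ln(1+m/n)$ implied by [1] is optimal in the worst case when $\varepsilon\le n^{-1/2}$ and $m\le ne^{1/\varepsilon}$. Theorem 12 gives the best possible improvement outside that range.

We have not optimized the constants or the running times. The lower bounds use initial columns that cover every target, and we have not shown that they hold for all parameters without those columns. Another direction is to charge each re-computation by the amount of probability it moves.

## References

1. L. Li and C. Langbort. Iterative computation of security strategies of matrix games with growing action set. arXiv preprint, November 2017.
2. S. D. Bopardikar and C. Langbort. Incremental approximate saddle-point computation in zero-sum matrix games. *IEEE Conference on Decision and Control*, 2014.
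3. S. Bhattacharya, P. Kiss and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. *SODA*, 2023. arXiv:2207.07519.
4. P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44, 2015.
5. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
6. R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.
7. S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021.
8. M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.* 18, 1995.
9. J. Dong and Y. Yoshida. A batch-to-online transformation under random-order model. *NeurIPS*, 2023.
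10. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
11. A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195, 2005.
12. O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson and H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. *Commun. Contemp. Math.* 24, 2022. Numbering follows arXiv:1907.07258.
13. H. Hadwiger. Das Wills'sche Funktional. *Monatsh. Math.* 79, 1975.
14. A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.* 31, 2006.
15. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
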